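# The Limits of Consistency in Non-Deterministic Approximation Fixpoint Theory and Disjunctive Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation fixpoint theory (AFT) gives every symmetric approximating operator on a complete lattice a consistent well-founded fixpoint. Its non-deterministic extension replaces this fixpoint by a *well-founded state*. In this paper, we determine how much of the guarantee survives for symmetric, downward closed operators. The state is consistent for all such operators on all products of a complete lattice $L$ with a finite lattice if and only if $L$ has no infinite antichain. Inconsistency already occurs for a finite logic program with one unary function symbol and three disjunctive facts. For finite propositional programs the state is consistent, but *every* consistent semantics that is at least as precise is PSPACE-hard, even with only seven disjunctive rules. Finally, we define a weaker, finitary state that is consistent on every complete lattice.

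## 1 Introduction

Many non-monotonic formalisms receive their semantics from an operator that need not have a fixpoint. Denecker, Marek and Truszczyński [7] showed how to reason with such an operator by repeatedly revising a lower and an upper bound. For symmetric approximating operators on complete lattices, the process ends in the *well-founded fixpoint*, which is always consistent: its lower bound lies below its upper bound. For finite propositional normal logic programs, it is computable in polynomial time.

Disjunction has resisted this treatment. A disjunctive program may lack even a three-valued stable model [16], and none of the many disjunctive well-founded semantics has been generally accepted [13, 21]. Heyninck, Arieli and Bogaerts [11] proposed an algebraic solution, in which one revises a *set* of lower bounds and a *set* of upper bounds. The resulting *well-founded state* approximates all stable fixpoints, and it exists even when they do not.

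Existence, however, is only useful together with consistency, since a state that approximates no element entails everything. We therefore ask when the well-founded state is consistent, and whether some refinement of it can be both always consistent and computationally manageable. The contributions are the following. All algebraic results concern symmetric, downward closed operators on complete lattices.

1. We prove a Tarski-style theorem: if the lattice has no infinite antichain, then non-deterministic stable revision has a periodic point, and the well-founded state is consistent (Theorem 1).
2. We prove a converse. An infinite antichain allows an operator without periodic points. After three propositional atoms are adjoined, it allows an inconsistent well-founded state (Theorem 2).
3. We show that well-founded states of programs can solve Boolean recurrences exactly (Theorem 3). This gives a finite program, with one unary function symbol and three disjunctive facts, whose well-founded state is inconsistent (Theorem 4).
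4. We show that, on finite propositional programs, every consistent refinement of the well-founded state is PSPACE-hard (Theorem 5, Corollary 2). Unless PSPACE equals the polynomial hierarchy PH, no notion of three-valued model can always exist, be approximated by the well-founded state, and be recognizable in PH.
5. We define a *finitary* well-founded state, which is always consistent. It agrees with [11] on finite lattices and with [7] for deterministic operators (Theorem 6).

**Relation with previous work on non-deterministic AFT.** Non-deterministic operators entered AFT through Pelov and Truszczyński [15]. Our definitions follow [11], whose 2022 arXiv version we use for numbering. Theorem 3 there asserts that the least precise fixpoint of an exact monotonic state operator is consistent. The argument covers successor steps of the iteration but not limit steps, and our results refute the assertion for infinite lattices (Remark 2). The fourth contribution bears on the complexity question raised in the conclusion of [11], for all consistent refinements of the state at once.

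**Outline of this paper.** Section 2 gives the background, and Section 3 reformulates the well-founded state. Section 4 treats lattices and Section 5 treats logic programs. Section 6 introduces the finitary state. Section 7 discusses related work, and Section 8 concludes.

## 2 Background and Preliminaries

Throughout, $L$ is a complete lattice with bounds $\bot$ and $\top$. For $Z\subseteq L$, the sets ${\uparrow}Z$ and ${\downarrow}Z$ are its upward and downward closures. For a set-valued map $\Gamma$, we write $\Gamma(Z)=\bigcup_{z\in Z}\Gamma(z)$.

### 2.1 Disjunctive Logic Programming

A *disjunctive logic program* (dlp) $\mathcal P$ is a set of rules
$$a_1\vee\dots\vee a_k\leftarrow b_1\wedge\dots\wedge b_m\wedge\neg d_1\wedge\dots\wedge\neg d_n\qquad(k\ge1).$$
A rule is *disjunctive* if $k\geq 2$, and a *fact* if its body is empty. Unlike [11], we allow infinitely many rules. A program with variables stands for its ground instantiation.

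For a set of atoms $z$, the reduct $\mathcal P^z$ is obtained by deleting each rule with some $d_j\in z$, and then deleting all remaining negative literals. We denote the set of minimal models of $\mathcal P^z$ by $\Gamma_{\mathcal P}(z)$.

**Example 1.** Consider the fact $c_0\vee c_1\vee c_2\leftarrow$ with the three rules $c_j\leftarrow\neg c_j$. Then $\Gamma_{\mathcal P}$ sends each proper subset of $\{c_0,c_1,c_2\}$ to its complement, and the full set to the three singletons. There are no $x\subseteq y$ with $x\in\Gamma_{\mathcal P}(y)$ and $y\in\Gamma_{\mathcal P}(x)$. This is a variant of the familiar program without three-valued stable models ([16], [11, Section 5.1]).

### 2.2 Non-Deterministic Approximation Fixpoint Theory

**Definition 1** ([11]). A *non-deterministic approximating operator* (ndao) $\mathcal O$ consists of maps $\mathcal O_l,\mathcal O_u:L^2\to\wp(L)\setminus\{\emptyset\}$ that agree on all pairs $(x,x)$ and satisfy
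$$\mathcal O_l(x',y')\subseteq{\uparrow}\mathcal O_l(x,y),\qquad \mathcal O_u(x',y')\subseteq{\downarrow}\mathcal O_u(x,y)$$
whenever $x\le x'$ and $y'\le y$.

- $\mathcal O$ is *symmetric* if $\mathcal O_u(x,y)=\mathcal O_l(y,x)$ for all $x,y$.
- An element $x$ is a *fixpoint* of $\mathcal O_l(\cdot,y)$ if $x\in\mathcal O_l(x,y)$, and a *pre-fixpoint* if $x\in{\uparrow}\mathcal O_l(x,y)$.
- $\mathcal O$ is *downward closed* if, for each $y$, the glb of every descending transfinite sequence of pre-fixpoints is a pre-fixpoint.

We call an ndao *standard* if it is symmetric and downward closed. For such an ndao, let $\Gamma(y)$ be the set of minimal fixpoints of $\mathcal O_l(\cdot,y)$. The stable operator maps $(x,y)$ to $\Gamma(y)\times\Gamma(x)$, and $(x,y)$ is a *stable fixpoint* if it belongs to this set.

**Definition 2.** A *state* is a pair $(X,Y)$ of non-empty sets with $X={\uparrow}X$ and $Y={\downarrow}Y$. Its *convex set* is $X\cap Y$, and it is *consistent* if this set is non-empty. A state $(X',Y')$ *refines* $(X,Y)$, or is *at least as precise*, if $X'\subseteq X$ and $Y'\subseteq Y$. The *well-founded state* $\mathsf{WF}(\Gamma)$ is the least precise fixpoint of
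$$\Psi(X,Y)=\bigl({\uparrow}\Gamma(Y),\ {\downarrow}\Gamma(X)\bigr).$$

Call a state *self-supporting* if it refines its image under $\Psi$. By the Knaster–Tarski theorem [19], every self-supporting state refines $\mathsf{WF}(\Gamma)$.

The ndao $\mathcal{IC}_{\mathcal P}$ of a finite propositional dlp is standard and has $\Gamma=\Gamma_{\mathcal P}$ [11, Propositions 1, 10 and 12]. Accordingly, we put $\mathsf{WF}(\mathcal P)=\mathsf{WF}(\Gamma_{\mathcal P})$ for every dlp.

## 3 Revision Operators and Their Runs

We first isolate the properties of $\Gamma$ that matter. We then describe the well-founded state by backward sequences and, for programs, by inference rules.

**Definition 3.** A *revision operator* on $L$ is a map $\Gamma$ whose values are non-empty antichains of $L$, such that $y\le y'$ implies $\Gamma(y)\subseteq{\uparrow}\Gamma(y')$.

Definition 2 applies to any revision operator. Each $\Gamma_{\mathcal P}$ is one: larger sets give smaller reducts, and, heads being finite, every model of a reduct contains a minimal model by Zorn's lemma.

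**Lemma 1.** *The map $\Gamma$ of a standard ndao is a revision operator. Conversely, a revision operator $\Gamma$ such that $\Gamma(L)$ has no infinite descending chain is the map of a standard ndao.*

*Proof.* Fix $y$. The element $\top$ is a pre-fixpoint of $\mathcal O_l(\cdot,y)$, and by downward closedness every pre-fixpoint lies above a minimal one. Let $w$ be a minimal pre-fixpoint and take $z\in\mathcal O_l(w,y)$ with $z\le w$. By monotonicity $z$ is a pre-fixpoint, so $z=w$ and $w$ is a fixpoint (as in [11, 15]). It follows that $\Gamma(y)$ is the set of minimal pre-fixpoints. A pre-fixpoint for $y$ is also one for each $y'\ge y$, which proves the first claim.

For the converse, put
$$\mathcal O_l(x,y)=\bigl(\Gamma(L)\cup\{\top\}\bigr)\cap{\uparrow}\{x\}\cap{\uparrow}\Gamma(y),\qquad \mathcal O_u(x,y)=\mathcal O_l(y,x).$$
The set $\mathcal O_l(x,y)$ shrinks when $x$ increases or $y$ decreases, and all values contain $\top$. This gives both monotonicity conditions. The fixpoints and the pre-fixpoints of $\mathcal O_l(\cdot,y)$ are the members of $(\Gamma(L)\cup\{\top\})\cap{\uparrow}\Gamma(y)$. This set has no infinite descending chain, and its minimal members form $\Gamma(y)$. ∎

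**Definition 4.** A *run* of $\Gamma$ is a sequence $(z_t)_{t\le0}$ whose positions are labelled alternately *lower* and *upper*, such that
$$z_t\in{\uparrow}\Gamma(z_{t-1})\ \text{ if $t$ is lower},\qquad z_t\in{\downarrow}\Gamma(z_{t-1})\ \text{ if $t$ is upper}.$$

A run has an infinite past and need not follow $\Gamma$ exactly. It may overshoot at lower positions and undershoot at upper ones.

**Lemma 2.** *Let $\mathsf{WF}(\Gamma)=(X,Y)$.*

1. *In every run, lower entries lie in $X$ and upper entries lie in $Y$.*
2. *Every member of $X$ (of $Y$) ends a run whose last position is lower (upper).*
3. *If $Z\subseteq\Gamma(Z)$, then $Z\subseteq X\cap Y$.*

*Proof.* For (1), the upward closure of the lower entries and the downward closure of the upper entries form a self-supporting state. For (2), choose predecessors repeatedly, using $X={\uparrow}\Gamma(Y)$ and $Y={\downarrow}\Gamma(X)$. For (3), if $Z\neq\emptyset$ then $({\uparrow}Z,{\downarrow}Z)$ is self-supporting. ∎

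For programs, self-support amounts to reasoning by cases. A *positive* (*negative*) *disjunction* is a non-empty, possibly infinite disjunction of atoms (negated atoms). Given a set $K$ of such disjunctions, let $X_K$ consist of the sets of atoms that satisfy its positive members. Define $Y_K$ likewise from its negative members.

**Definition 5.** $K$ is *closed under cases* for $\mathcal P$ if it contains

- (P) every positive disjunction that is true in all members of $\Gamma_{\mathcal P}(Y_K)$, and
- (N) every negative disjunction that is true in all members of $\Gamma_{\mathcal P}(X_K)$.

Each rule accepts a conclusion that holds under all the default assumptions still open. Both are sound for stable models.

**Proposition 1.** *If $K$ is closed under cases for $\mathcal P$, then $(X_K,Y_K)$ refines $\mathsf{WF}(\mathcal P)$.*

*Proof.* If $x\notin{\uparrow}\Gamma_{\mathcal P}(Y_K)$, then (P) puts $\bigvee_{a\notin x}a$ in $K$, so $x\notin X_K$. If $y\notin{\downarrow}\Gamma_{\mathcal P}(X_K)$, then (N) puts $\bigvee_{a\in y}\neg a$ in $K$, so $y\notin Y_K$. Hence $(X_K,Y_K)$ is self-supporting. ∎

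## 4 Consistency of the Well-Founded State

Section 4.1 proves consistency in the absence of infinite antichains. Section 4.2 develops the device behind all our negative results, and Section 4.3 combines the two.

### 4.1 Stable Cycles

A *stable cycle* is a sequence $z_0,\dots,z_n=z_0$ with $n\ge1$ and $z_{i+1}\in\Gamma(z_i)$ for all $i<n$. This is a non-deterministic counterpart of the stable classes of Baral and Subrahmanian [2].

**Theorem 1.** *If the complete lattice $L$ has no infinite antichain, then every revision operator on $L$ has a stable cycle and a consistent well-founded state.*

*Proof.* Call a set *finitely generated* if it has the form ${\uparrow}F$ or ${\downarrow}F$ with $F$ finite and non-empty.

We first show that an intersection of finitely generated downward closed sets is finitely generated. A non-empty chain in ${\downarrow}F$ lies below a single member of $F$. Otherwise, choose for each $f\in F$ an element of the chain that is not below $f$; the largest choice lies outside ${\downarrow}F$. Thus the intersection contains $\bot$ and the lub of each of its non-empty chains. By Zorn's lemma, each of its elements lies below a maximal one. The maximal elements form an antichain, so there are finitely many. The dual statement holds for upward closed sets.

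Let $\mathcal T$ be the set of states $(U,D)$ with finitely generated components such that
$$\text{(i) }\ \Gamma(D)\subseteq U,\qquad\text{(ii) }\ \Gamma(x)\cap D\ne\emptyset\ \text{ for all }x\in U.$$
It contains $(L,L)$. It also contains the componentwise intersection of each of its non-empty chains. Indeed, finite generation was just shown, (i) is immediate, and (ii) holds because the antichain $\Gamma(x)$ is finite. By Zorn's lemma, $\mathcal T$ has a member $(U,D)$ that is minimal under componentwise inclusion. Let $F$ be the set of minimal elements of $U$, and $G$ the set of maximal elements of $D$.

Put $U'={\uparrow}\Gamma(G)$, a finitely generated subset of $U$. By Definition 3, $\Gamma(D)\subseteq U'$, so $(U',D)\in\mathcal T$. Hence $U'=U$, and so $F\subseteq\Gamma(G)$.

Put $D'={\downarrow}(\Gamma(F)\cap D)$, a finitely generated subset of $D$. Given $x\in U$, take $f\in F$ below $x$ and $m\in\Gamma(f)\cap D$. Some member of $\Gamma(x)$ lies below $m$, and hence in $D'$. Thus $(U,D')\in\mathcal T$, so $D'=D$ and $G\subseteq\Gamma(F)$.

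The finite non-empty set $Z=F\cup G$ therefore satisfies $Z\subseteq\Gamma(Z)$. Following predecessors inside $Z$ yields a stable cycle, and Lemma 2(3) yields consistency. ∎

### 4.2 A Three-Atom Alarm

To obtain inconsistency we must control all runs, including those that deviate from $\Gamma$. Example 1 provides the means. Once a lower entry contains two of its three atoms, all later lower entries contain at least two, and all later upper entries at most one. We use this irreversible change to record deviations.

**Definition 6.** Let $\Gamma$ be a revision operator on $L$. Let $\mathit{Lo}\subseteq L$ be downward closed, $\mathit{Hi}\subseteq L$ upward closed, and $A=\{c_0,c_1,c_2\}$. For $z\in L$ and $C\subseteq A$, put
$$E(z,C)=\begin{cases}A&\text{if }z\in \mathit{Lo},\\ \emptyset&\text{if }z\in \mathit{Hi}\setminus \mathit{Lo},\\ A\setminus C&\text{otherwise.}\end{cases}$$
The *alarm extension* of $\Gamma$ is the operator on $L\times\wp(A)$ given by
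$$\Gamma^+(z,C)=\Gamma(z)\times\{C'\subseteq A\mid C'\text{ is a minimal non-empty superset of }E(z,C)\}.$$

Since $E$ is order-reversing, $\Gamma^+$ is a revision operator.

**Proposition 2.** *Let $\mathsf{WF}(\Gamma)=(X,Y)$, and suppose that $X\cap\mathit{Lo}=Y\cap\mathit{Hi}=\emptyset$. If $(z,C)$ is in the convex set of $\mathsf{WF}(\Gamma^+)$, then $z$ ends a run of $\Gamma$ that avoids $\mathit{Lo}\cup\mathit{Hi}$.*

*Proof.* Consider a run $(z_t,C_t)_{t\le0}$ of $\Gamma^+$. Its first components form a run of $\Gamma$. By Lemma 2(1), $z_t\notin\mathit{Lo}$ for lower $t$, and $z_t\notin\mathit{Hi}$ for upper $t$.

Call a lower position *alarmed* if $|C_t|\ge2$, and an upper position *alarmed* if $|C_t|\le1$. We claim:

$(*)$ If $t-1$ is alarmed or $z_{t-1}\in\mathit{Lo}\cup\mathit{Hi}$, then $t$ is alarmed.

If $t-1$ is lower, then $z_{t-1}\notin\mathit{Lo}$, and the premise gives $|E(z_{t-1},C_{t-1})|\le1$. So $C_t$ is contained in a singleton. If $t-1$ is upper, then $z_{t-1}\notin\mathit{Hi}$, and the premise gives $|E(z_{t-1},C_{t-1})|\ge2$. So $|C_t|\ge2$. This proves $(*)$.

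By Lemma 2(2), $(z,C)$ ends one run in a lower position and another in an upper position. Whatever the size of $C$, one of these two final positions is not alarmed. By $(*)$, no earlier position of that run is alarmed or has its first component in $\mathit{Lo}\cup\mathit{Hi}$. Finally, $z\in X\cap Y$, so $z$ avoids both sets as well. ∎

### 4.3 The Antichain Dichotomy

**Theorem 2.** *For a complete lattice $L$, the following are equivalent:*

1. *$L$ has no infinite antichain.*
2. *Every standard ndao on $L$ has a stable cycle.*
3. *For every finite lattice $B$, every standard ndao on $L\times B$ has a consistent well-founded state.*
4. *Every standard ndao on $L\times\wp(\{c_0,c_1,c_2\})$ has a consistent well-founded state.*

*Proof.* If $L$ has no infinite antichain, then neither does $L\times B$. So (1) implies (2) and (3), by Lemma 1 and Theorem 1. Clearly (3) implies (4).

Now let $a_0,a_1,\dots$ be an infinite antichain. We refute (2) and (4). Let $\mathit{Lo}$ consist of the elements above no $a_n$, and $\mathit{Hi}$ of those above at least two. Every other element is above exactly one $a_n$, and we call $n$ its *index*. Define
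$$\Gamma(z)=\begin{cases}\{\top\}&\text{if }z\in\mathit{Lo},\\ \{a_{n+1}\}&\text{if $z$ has index $n$},\\ \{a_0,a_1,\dots\}&\text{if }z\in\mathit{Hi}.\end{cases}$$
This is a revision operator. The values of $\Gamma$ and $\Gamma^+$ lie in sets without infinite chains, so both operators come from standard ndaos by Lemma 1.

No element of $\Gamma(L)$ lies in $\mathit{Lo}$. A stable cycle would therefore consist of elements $a_n$ with ever increasing index. This refutes (2).

Let $\mathsf{WF}(\Gamma)=(X,Y)$. For the same reason, $X={\uparrow}\Gamma(Y)$ misses $\mathit{Lo}$. Hence $Y={\downarrow}\Gamma(X)\subseteq{\downarrow}\{a_0,a_1,\dots\}$ misses $\mathit{Hi}$. If $\mathsf{WF}(\Gamma^+)$ were consistent, Proposition 2 would give a run in which every $z_t$ has an index $n_t$. Since $z_t$ is comparable with $a_{n_{t-1}+1}$, we get $n_t=n_{t-1}+1$. Then $n_0>n_{-1}>n_{-2}>\cdots$, which is impossible. This refutes (4). ∎

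**Corollary 1.** *Standard ndaos have consistent well-founded states on $(\mathbb N\cup\{\infty\})^n$, and on the product of a complete chain with a finite lattice. This fails on $[0,1]^5$ and on the powerset of any infinite set.*

*Proof.* The first two kinds of lattice have no infinite antichain (for the first, by Dickson's lemma). An infinite powerset has an infinite antichain and is isomorphic to its product with $\wp(A)$.

The lattice $[0,1]^2$ also has an infinite antichain. Let $\Gamma^+$ be the operator just constructed on $[0,1]^2\times\{0,1\}^3$, and let $r$ round down the last three coordinates of $[0,1]^5$. By Lemma 1, $\Gamma^+\circ r$ comes from a standard ndao. The map $r$ sends its runs to runs of $\Gamma^+$, so by Lemma 2 its convex set is empty too. ∎

**Remark 1.** The finite factor in Theorem 2 cannot be omitted. Let $L$ be an antichain $S$ with $\bot$ and $\top$ added. Take $m\in\Gamma(\top)$ and $m'\in\Gamma(m)$. If $m'=\top$, we have a cycle, and this covers $m=\top$. If $m\in S$ and $m'\neq\top$, then $m'\in\Gamma(\top)\cap\Gamma(m)\subseteq Y\cap X$. If $m=\bot$ and $m'\neq\top$, then $\Gamma(m')$ contains $m'$ or $\bot$, and again we have a cycle. So on this lattice the well-founded state is always consistent.

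**Remark 2.** The operator $\Psi$ is monotonic. It is also exact in the sense of [11], since both components of $\Psi({\uparrow}\{x\},{\downarrow}\{x\})$ contain $\Gamma(x)$. Theorem 2 thus refutes the consistency clause of [11, Theorem 3]. The existence and uniqueness clauses are unaffected.

## 5 Application to Disjunctive Logic Programming

The operator in Theorem 2 makes infinitely many choices at once. We now show that the alarm also works for programs with a constant number of disjunctive facts.

### 5.1 Programs That Solve Recurrences

**Definition 7.** A *recurrence* consists of a finite set $I$ of bits and, for each $i\in I$, a possibly infinite set $D_i$ of *terms*. A term is a finite set of triples $(k,d,\ell)$ with $k\in I$, $d\in\{0,1\}$ and an integer *lag* $\ell\ge1$. A *solution* is a sequence $(u(t))_{t\le0}$ in $\{0,1\}^I$ such that, for all $i$ and $t$,
$$u_i(t)=1\iff\text{some }T\in D_i\text{ has }u_k(t-\ell)=d\text{ for all }(k,d,\ell)\in T.$$

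Thus each bit is given by a formula in disjunctive normal form (DNF) about the past.

**Theorem 3.** *For every recurrence $R$ with bit set $I$, there is a dlp $\mathcal P_R$, with atoms $g_i^0,g_i^1$ for $i\in I$, such that:*

1. *$\mathcal P_R$ has at most $2|I|+1$ disjunctive rules, all of them facts.*
2. *Each member of the convex set of $\mathsf{WF}(\mathcal P_R)$ contains exactly one of $g_i^0,g_i^1$ for each $i$, and so determines a vector in $\{0,1\}^I$.*
3. *The vectors so determined are exactly the values $u(0)$ of the solutions $u$ of $R$.*

*For fixed $I$ and finite $R$ with lags written in unary, $\mathcal P_R$ is finite and computable in polynomial time.*

*Proof.* We first make all lags odd. For each bit $k$, add a bit $k'$ with the single term $\{(k,1,1)\}$, so that $u_{k'}(t)=u_k(t-1)$. Replace each triple $(k,d,\ell)$ with even $\ell$ by $(k',d,\ell-1)$. This preserves the solutions on the original bits. From now on, $I$ is the enlarged set and $\ell$ ranges over the lags that occur.

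Let $\mathcal Q$ consist of the following rules, for $i\in I$, $b\in\{0,1\}$, $m\ge0$ and $T\in D_i$:

$$\begin{array}{lrcll}
(1)& p_{i,0}^0\vee p_{i,0}^1&\leftarrow&&\\
(2)& p_{i,0}^b&\leftarrow&\neg g_i^{1-b}&\\
(3)& p_{i,m+1}^b&\leftarrow&\neg p_{i,m}^{1-b}&\\
(4)& n_T&\leftarrow&\neg p_{k,3\ell-3}^{d}&\text{for each }(k,d,\ell)\in T\\
(5)& h_i&\leftarrow&\bigwedge_{(k,d,\ell)\in T}\neg p_{k,3\ell-3}^{1-d}&\\
(6)& g_i^1&\leftarrow&\neg n_T&\\
(7)& g_i^0&\leftarrow&\neg h_i&
\end{array}$$

Rules (2) and (3) store past values, and rules (4)–(7) evaluate the DNFs. If $R$ is finite, we cut off (3) at the largest index needed. The program $\mathcal P_R$ adds the following rules, for $j\in\{0,1,2\}$, $i\in I$ and $e\in\{0,1\}^I$:
$$c_0\vee c_1\vee c_2\leftarrow\,;\qquad c_j\leftarrow\neg g_i^0\wedge\neg g_i^1;\qquad c_j\leftarrow\neg c_j\wedge\bigwedge_{k\in I}\neg g_k^{e_k}.$$
Item 1 and the time bound are clear.

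Let $\mathit{Lo}$ consist of the sets of atoms of $\mathcal Q$ that contain neither $g_i^0$ nor $g_i^1$ for some $i$. Let $\mathit{Hi}$ consist of those that contain both for some $i$. The atoms $c_j$ that become facts in the reduct by $z\cup C$ are exactly those in $E(z,C)$. Hence $\Gamma_{\mathcal P_R}=\Gamma_{\mathcal Q}^+$.

Fix a run $(z_t)$ of $\Gamma_{\mathcal Q}$. Say that $z_t$ *respects* a truth assignment to some atoms if

- $t$ is lower and $z_t$ contains all the atoms assigned true, or
- $t$ is upper and $z_t$ contains none of the atoms assigned false.

For a pair of atoms $a=(a^0,a^1)$, we write "$a=b$" for the assignment that makes $a^b$ true and $a^{1-b}$ false. Given values $v(k,\ell)\in\{0,1\}$, call a term *true* if $v(k,\ell)=d$ for all its triples. Let $F_i(v)$ be $1$ if some term in $D_i$ is true, and $0$ otherwise. We first show the following lemma.

**Lemma 3.** *If $z_{t-3\ell+1}$ respects $p_{k,0}=v(k,\ell)$ for all $k$ and $\ell$, then $z_t$ respects $g_i=F_i(v)$ for all $i$.*

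*Proof.* Let $a$ be an atom that does not occur in (1). Suppose that $z_{s-1}$ respects an assignment $\nu$ to the atoms in the bodies of the rules for $a$. Then $z_s$ respects the value of $a$ that is true exactly when one of these bodies is true under $\nu$:

- If $s$ is lower and some body is true, then its atoms are outside $z_{s-1}$. So $a$ is a fact of the reduct, and $a\in z_s$.
- If $s$ is upper and all bodies are false, then each has an atom in $z_{s-1}$. So all rules for $a$ are deleted, and $a\notin z_s$.

Applying this $3\ell-3$ times to (3) shows that $z_{t-2}$ respects $p_{k,3\ell-3}=v(k,\ell)$. By (4) and (5), $z_{t-1}$ respects the assignment in which $n_T$ is true iff $T$ is false, and $h_i$ is true iff $F_i(v)=1$. Rules (6) and (7) give the claim. ∎

We return to the theorem and proceed in three steps.

*Step 1: Proposition 2 applies.* By (1), every lower entry respects some value of each $p_{k,0}$. Since $\ell$ is odd, the positions $t$ and $t-3\ell+1$ have the same label. By Lemma 3, every lower entry respects some value of each $g_i$, so it is outside $\mathit{Lo}$.

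Consequently, in the reduct by a lower entry, at most one of the two rules (2) survives for each $i$. Every minimal model of that reduct contains exactly one of $p_{i,0}^0,p_{i,0}^1$. So every upper entry respects some value of each $p_{k,0}$ and, by Lemma 3, some value of each $g_i$. It is therefore outside $\mathit{Hi}$. As the run was arbitrary, Lemma 2(2) gives the hypothesis of Proposition 2.

*Step 2: members of the convex set give solutions.* Let $z\cup C$ be such a member. By Proposition 2, $z$ ends a run $(z_t)$ that avoids $\mathit{Lo}\cup\mathit{Hi}$. Each $z_t$ thus contains exactly one of $g_i^0,g_i^1$, which proves item 2. Denote its superscript by $\hat u_i(t)$.

In $\mathcal Q^{z_t}$, rule (2) survives exactly for $b=\hat u_i(t)$. So for $t<0$ the entry $z_{t+1}$ respects $p_{i,0}=\hat u_i(t)$. Lemma 3 now yields
$$\hat u_i(t)=F_i(v),\qquad\text{where }v(k,\ell)=\hat u_k(t-3\ell).\tag{8}$$
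Hence $u(t)=\hat u(3t)$ is a solution, and $u(0)$ is the vector determined by $z$.

*Step 3: solutions give members of the convex set.* Given a solution $u$, put $\hat u(t)=u(\lceil t/3\rceil)$. This sequence satisfies (8). Let $z_t$ consist of

- the atoms $g_i^{\hat u_i(t)}$,
- the atoms $p_{i,m}^{\hat u_i(t-1-m)}$, and
- the atoms $n_T$ and $h_i$ that (4) and (5) yield from the $p$-atoms of $z_{t-1}$.

Then $z_t\in\Gamma_{\mathcal Q}(z_{t-1})$. For the $p$-atoms this follows from (1)–(3). For the $g$-atoms it follows from (8), since $p_{k,3\ell-3}$ has the value $\hat u_k(t-3\ell)$ in $z_{t-2}$.

Let $C_t=\{c_0\}$ for even $t$ and $C_t=\{c_1,c_2\}$ for odd $t$. The set $Z=\{z_t\cup C_t\mid t\le0\}$ satisfies $Z\subseteq\Gamma_{\mathcal P_R}(Z)$. By Lemma 2(3), $z_0\cup C_0$ is in the convex set, and it determines $u(0)$. ∎

### 5.2 A Program with an Inconsistent Well-Founded State

We apply Theorem 3 to Yablo's paradox [22], with the steps of a run in the role of Yablo's sentences.

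**Theorem 4.** *There is a finite dlp $\mathcal P$ with one constant and one unary function symbol, whose only disjunctive rules are three ground facts, such that $\mathsf{WF}(\mathcal P)$ is inconsistent. No satisfiable set of possibly infinite disjunctions is closed under cases for $\mathcal P$.*

*Proof.* Consider the one-bit recurrence
$$u(t)=1\iff u(t-\ell)=0\text{ for some }\ell\ge1.$$
If $u(t)=0$, then all earlier values are $1$, which forces $u(t-1)=0$, a contradiction. So all values are $1$, which is also contradictory. By Theorem 3, $\mathcal P_R$ has three disjunctive facts and an inconsistent well-founded state.

It remains to write $\mathcal P_R$ finitely. After the lags are made odd there are two bits, $1$ and $2$. Bit $2$ has a single term. Bit $1$ has the terms $\{(k,0,2n+1)\}$ for $k\in\{1,2\}$ and $n\ge0$. Write the corresponding atom $n_T$ as $n_k(s^n(0))$, and write $p^b_{k,6n+r}$, for $0\le r\le5$, as $p^b_{k,r}(s^n(0))$. Apart from finitely many ground rules, $\mathcal P_R$ then consists of the ground instances of
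$$p^b_{k,r+1}(N)\leftarrow\neg p^{1-b}_{k,r}(N)\quad(r<5);\qquad p^b_{k,0}(s(N))\leftarrow\neg p^{1-b}_{k,5}(N);$$
$$n_k(N)\leftarrow\neg p^0_{k,0}(N);\qquad h_1\leftarrow\neg p^1_{k,0}(N);\qquad g_1^1\leftarrow\neg n_k(N).$$
The last claim follows from Proposition 1. ∎

The program has classical models, and each of its reducts has at most twelve minimal models. Bounding the non-determinism therefore does not restore consistency.

### 5.3 The Complexity of Consistent Refinements

Finite propositional programs have consistent well-founded states by Theorem 1. We now show that even locating one member of the convex set is hard.

**Theorem 5.** *For every language $\mathcal L$ in PSPACE, a word $\xi$ can be transformed in polynomial time into a finite propositional dlp $\mathcal P_\xi$ and an atom $q$ such that:*

- *$\mathcal P_\xi$ has at most seven disjunctive rules, all of them facts;*
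- *if $\xi\in\mathcal L$, then $q$ belongs to every member of the convex set of $\mathsf{WF}(\mathcal P_\xi)$;*
- *if $\xi\notin\mathcal L$, then $q$ belongs to no member of that set.*

*Proof.* Let $\alpha=1$ if $\xi\in\mathcal L$, and $\alpha=0$ otherwise. Take a deterministic polynomial-space machine that writes its answer in the first cell and then repeats its final configuration. A cell-by-cell encoding gives, in polynomial time, a vector $s^0\in\{0,1\}^r$ and a map $\sigma$ on $\{0,1\}^r$ with two properties. Each output bit of $\sigma$ depends on boundedly many input bits, and the first bit of $\sigma^{2^r-1}(s^0)$ is $\alpha$.

We next make the computation independent of its starting point. Consider triples $(a,e,s)$, where $a$ is a bit, $e$ is an $r$-bit counter modulo $2^r$, and $s\in\{0,1\}^r$. Put
$$f(a,e,s)=\begin{cases}(s_1,\,1,\,s^0)&\text{if }e=0,\\ (a,\,e+1,\,\sigma(s))&\text{otherwise.}\end{cases}$$
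From any triple, the first case is applied within $2^r$ steps. After $2^r$ further steps, $a$ equals $\alpha$ forever. So every vector in the image of all powers of $f$ has first bit $\alpha$.

The map $f$ has $N=2r+1$ output bits $f_1,\dots,f_N$, each with a DNF of polynomial size. Indeed, $e=0$ is one term, $e\ne0$ is a disjunction of $r$ literals, and each bit of $e+1$ needs at most $r$ terms.

We now serialize $f$ with three bits: a marker $\mu$, a data bit $w$ and an output $o$. Write $\beta(\tau)=(w(\tau-N+1),\dots,w(\tau))$, and let $j$ range over $1,\dots,N$:
$$\begin{aligned}
\mu(t)=1&\iff\mu(t-1)=\dots=\mu(t-N+1)=0,\\
w(t)=1&\iff\text{for some }j,\ \ \mu(t-j)=1\text{ and }f_j(\beta(t-j))=1,\\
o(t)=1&\iff\text{for some }j,\ \ \mu(t-j)=1\text{ and }\beta(t-j)_1=1.
\end{aligned}$$
This recurrence $R$ has polynomial size and lags below $2N$.

In any solution, the first line forces exactly one marker among any $N$ consecutive positions. By the second line, $\beta(\tau)=f(\beta(\tau-N))$ at each marker position $\tau$. So $\beta(\tau)$ is in the image of all powers of $f$, and its first bit is $\alpha$. By the third line, $o(0)=\alpha$. Theorem 3 gives the result, with $\mathcal P_\xi=\mathcal P_R$ and $q=g_o^1$. ∎

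**Corollary 2.** *The following hold for semantics of finite propositional dlps, even when restricted to programs with at most seven disjunctive rules.*

1. *If a semantics assigns to each $\mathcal P$ a consistent state refining $\mathsf{WF}(\mathcal P)$, then deciding whether an atom belongs to all members of its convex set is PSPACE-hard.*
2. *If a semantics assigns to each $\mathcal P$ a satisfiable set of disjunctions that is closed under cases, then deciding whether this set entails an atom is PSPACE-hard.*
3. *Suppose that a semantics assigns to each $\mathcal P$ a non-empty set of pairs $(x,y)\in X\times Y$ with $x\subseteq y$, where $(X,Y)=\mathsf{WF}(\mathcal P)$. If these pairs are recognizable in PH, then PSPACE $=$ PH.*

*Proof.* A non-empty subset of the convex set of $\mathsf{WF}(\mathcal P_\xi)$ entails $q$ iff $\xi\in\mathcal L$. This gives (1) and, with Proposition 1, also (2). In (3), each such $x$ lies in $X\cap Y$. So $\xi\in\mathcal L$ iff some pair assigned to $\mathcal P_\xi$ has $q\in x$, and this condition is in PH. ∎

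For normal programs, three-valued stable models meet all the requirements in (3). For disjunctive programs, they fail only the requirement of existence. Corollary 2 limits every attempt to restore it.

**Remark 3.** The semantics $\mathsf{WFS}_d$ of [1], as formulated in [11, Section 5.3], refines $\mathsf{WF}(\mathcal P)$ [11, Theorem 7]. Its operator differs from $\Psi$ only by disregarding those $x\in X$ that contain an atom outside $\bigcup Y$. This never removes a stable cycle, so $\mathsf{WFS}_d$ is consistent on finite propositional programs, and Corollary 2(1) applies to it. If the same equations are used for infinite programs, it is inconsistent on the program of Theorem 4.

## 6 The Finitary Well-Founded State

By Theorem 4, a semantics that is consistent for all programs must give up some conclusions of the well-founded state. It suffices to keep, at each revision, only what finite case distinctions can express.

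**Definition 8.** For non-empty $Z\subseteq L$, let
$${\Uparrow}Z=\bigcap\{{\uparrow}F\mid F\text{ finite},\ Z\subseteq{\uparrow}F\},\qquad{\Downarrow}Z=\bigcap\{{\downarrow}F\mid F\text{ finite},\ Z\subseteq{\downarrow}F\}.$$
The *finitary well-founded state* $\mathsf{FWF}(\Gamma)$ is the least precise fixpoint of $(X,Y)\mapsto({\Uparrow}\Gamma(Y),{\Downarrow}\Gamma(X))$.

This operator is monotonic. The fixpoint is thus the limit of the stages $(X_\gamma,Y_\gamma)$ obtained by iterating from $(L,L)$ and intersecting at limit ordinals.

**Theorem 6.** *Let $\Gamma$ be a revision operator on a complete lattice $L$, for instance that of a standard ndao or of a dlp.*

1. *$\mathsf{FWF}(\Gamma)$ is consistent.*
2. *$\mathsf{WF}(\Gamma)$ refines $\mathsf{FWF}(\Gamma)$, with equality if $L$ is finite. In particular, both components of every stable fixpoint lie in the convex set of $\mathsf{FWF}(\Gamma)$.*
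3. *If $\Gamma(y)=\{G(y)\}$ for all $y$, then $\mathsf{FWF}(\Gamma)=({\uparrow}\{x^*\},{\downarrow}\{y^*\})$. Here $(x^*,y^*)$ is the well-founded fixpoint, that is, the least precise fixpoint of $(x,y)\mapsto(G(y),G(x))$.*
4. *For a dlp $\mathcal P$, $\mathsf{FWF}(\Gamma_{\mathcal P})=(X_K,Y_K)$, where $K$ is the least set closed under (P) and (N) restricted to finite disjunctions.*

*Proof.* (1) We use Frink's theorem [10]: a complete lattice is compact in the topology that has the sets ${\uparrow}\{a\}$ and ${\downarrow}\{a\}$ as a subbase of closed sets. All $X_\gamma$ and $Y_\gamma$ are closed in this topology. We show by induction that they intersect. This is clear for $\gamma=0$. If $z\in X_\gamma\cap Y_\gamma$, then $\emptyset\ne\Gamma(z)\subseteq X_{\gamma+1}\cap Y_{\gamma+1}$. At a limit, we intersect a decreasing family of non-empty closed sets, and compactness applies.

(2) We have ${\uparrow}Z\subseteq{\Uparrow}Z$ and ${\downarrow}Z\subseteq{\Downarrow}Z$, with equality for finite $Z$. The Knaster–Tarski theorem gives the first claim. Lemma 2(3), with $Z=\{x,y\}$ for a stable fixpoint $(x,y)$, gives the second.

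(3) The map $G$ is order-reversing. So $\Gamma({\downarrow}\{y\})$ has least element $G(y)$, and $\Gamma({\uparrow}\{x\})$ has greatest element $G(x)$. By induction, the stages are $({\uparrow}\{x_\gamma\},{\downarrow}\{y_\gamma\})$, where $(x_\gamma,y_\gamma)$ is the deterministic iteration from $(\bot,\top)$.

(4) On a powerset, the models of a finite positive disjunction form a set ${\uparrow}F$ with $F$ finite. Conversely, if $F$ is finite and non-empty and $x\notin{\uparrow}F$, choose $a_f\in f\setminus x$ for each $f\in F$. Then $\bigvee_fa_f$ holds throughout ${\uparrow}F$ and fails in $x$. So ${\Uparrow}Z$ is the set of models of the finite positive disjunctions that hold throughout $Z$. The dual statement holds for ${\Downarrow}Z$. Hence $(X_\gamma,Y_\gamma)$ is the state defined by the disjunctions derived in $\gamma$ rounds. ∎

Theorems 4 and 6 locate the boundary for programs. Reasoning by cases with finite disjunctions is always consistent, even when iterated transfinitely. With countable disjunctions it need not be.

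## 7 Related Work

Theorem 2 follows the pattern of the theorems of Tarski [19] and Davis [6], in which a fixpoint property characterizes a class of lattices. Fixpoint theorems for set-valued maps, such as Smithson's [18], concern order-preserving maps. Revision operators reverse the order, and only in one of the two set orders. The deterministic argument, which applies Tarski's theorem to the square of the operator (cf. [2]), is therefore unavailable.

Heyninck and Bogaerts [12] extended non-deterministic AFT with ultimate operators and semi-equilibrium semantics. Vanbesien, Bogaerts and Denecker [20] use approximations that have one lower bound and several upper bounds, and are closed under limits of chains. Our negative results concern states with several bounds on both sides.

Sets of finite positive and negative disjunctions are a traditional format for disjunctive well-founded semantics [3, 14, 21]. The stationary and static semantics [4, 17] also use finitary logic and are defined for all disjunctive programs. The program instance of Theorem 6 belongs to this tradition, and weakening an operator by a closure is standard in abstract interpretation [5]. What we add is the form for arbitrary complete lattices and the proof that finiteness is essential. Corollary 2 does not constrain semantics that fail to refine the well-founded state.

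Eiter and Gottlob [9] placed many disjunctive semantics within the polynomial hierarchy. Results of that kind classify individual semantics, whereas Theorem 5 bounds all consistent refinements of one. The periodic restart in its proof is a standard device in the spirit of self-stabilization [8]. The alarm is what makes it effective against runs that may deviate at any step.

## 8 Summary, Conclusion, and Future Work

The table summarizes our results for standard ndaos on complete lattices and for programs.

| Setting | Well-founded state | Its consistent refinements | Finitary state (Th. 6) |
|---|---|---|---|
| No infinite antichain | consistent (Th. 1) | exist | consistent |
| Infinite antichain, three atoms adjoined | can be inconsistent (Th. 2) | need not exist | consistent |
| Dlps with function symbols | can be inconsistent (Th. 4) | need not exist | consistent |
| Finite propositional dlps | consistent (Th. 1) | all PSPACE-hard (Cor. 2) | equals $\mathsf{WF}$ |

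On infinite lattices, consistency can thus be recovered by restricting case distinctions to finite ones. On finite programs, no consistent gain in precision removes the computational cost.

Three questions remain open. The first is to classify the lattices that guarantee consistency when no finite factor is adjoined (Remark 1). The second is whether fewer disjunctive facts suffice in Theorems 4 and 5. The third is to find the strongest natural restrictions of (P) and (N) that keep reasoning within the polynomial hierarchy.
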